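# Dec_UCB Can Have Linear Regret for an Exponentially Long Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the finite-time regret of `Dec_UCB`, a fully decentralized algorithm of Zhu, Mulle, Smith and Liu for $N$ agents and $M$ arms. Its two stated regret bounds are shown to fail by exponential margins. On a large complete graph with at least five arms, every agent can have linear regret until time $e^{\Omega(N)}$. For each fixed exploration coefficient $\alpha$ and all large $M$, there is a strongly connected graph with polynomially many agents, and an instance with agent-dependent reward distributions, on which every agent has regret $T^{1-o(1)}$ at a time $T=e^{\Omega(M/\alpha)}$. A corrected upper bound is proved for all strongly connected graphs, under a condition on $\alpha$ that both original tunings satisfy. It contains an additive term $e^{O(M/\alpha)}$, whose exponent is therefore optimal up to a constant factor. A local change to the confidence function removes this term, at a cost of $O(M/\Delta)$ for each arm with gap $\Delta$.

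## 1 Introduction

In a cooperative multi-armed bandit problem, agents on a network face the same arms and exchange information with their neighbors. The algorithm `Dec_UCB` [1] does this without any knowledge of the network. Each agent tracks a weighted average of all agents' sample means and adds a radius $\sqrt{\alpha\log t/n}$, where $n$ is its own sample count. A consistency rule makes it pull any arm on which it has fallen $M$ samples behind.

The tuning in [1] is $\alpha=4/3$ on strongly connected graphs and $\alpha=3/|\mathcal N_i|$ on undirected graphs, where $|\mathcal N_i|$ counts the neighbors of agent $i$. The resulting bounds have smaller logarithmic terms than that of UCB1 [3], and their additive terms are polynomial on well-mixing graphs. Since decreasing $\alpha$ improves the logarithmic term, we ask:

*How small can the confidence radius be made, and how long must an agent wait before the improvement takes effect?*

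**Related Work.** Consensus-based UCB algorithms were introduced in [4] and improved in [5]. They pool reward sums and counts, and use global information. The authors of [5] point out that an earlier analysis applied a concentration inequality without accounting for random sample counts. One of the gaps in [1] is of this kind. Averaging of sample means together with a consistency rule appears in [6]. The later version [2] of [1] keeps both features and adds a KL-UCB index. Our complete-graph example applies to that algorithm too.

It is known that adaptive sampling biases a sample mean [7, 8, 9], and that averaging local estimators does not remove their bias [10]. Local stopping in distributed estimation is studied in [11]. It is also known that too small an exploration coefficient gives a single agent polynomial regret as $T\to\infty$ [12]. In our examples the coefficient is large enough for logarithmic asymptotic regret. We know of no earlier exponential lower bound for the algorithms of [1, 2].

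**Contributions.**

1. The consistency rule can occupy every round of an agent, so that the agent never corrects a bad estimate. For fixed $\alpha$ and large $M$, this forces an additive regret of $e^{\Omega(M/\alpha)}$ and disproves Theorem 1 of [1].
2. On large complete graphs with $M\ge5$, six rounds of adaptive sampling can leave a bias that hides the best arm for $e^{\Omega(N)}$ rounds. This disproves Theorem 2 of [1]. On these graphs, no common nondecreasing replacement for $\alpha\log t$ gives worst-case regret below order $\sqrt T$.
3. We prove an upper bound that accounts for adaptive sampling, covers both tunings, and matches the exponents of both examples up to constant factors.

## 2 Problem Formulation

There are $N\ge2$ agents and $M\ge2$ arms. The graph $\mathbb G$ is strongly connected and has a self-arc at every vertex. Agent $i$ receives messages from its neighbor set $\mathcal N_i$, which contains $i$. The distance from $j$ to $i$ is $d_{j,i}$, and the diameter is $d$.

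All reward samples are independent and lie in $[0,1]$. The samples of arm $k$ at a given agent are identically distributed with mean $\mu_k$. As in [1], the distribution may depend on the agent but the mean may not. Arm 1 is optimal, and $\Delta_k=\mu_1-\mu_k$.

Every agent samples every arm at time $0$, and then pulls one arm in each round $1,2,\dots$. Let $n_{i,k}(t)$ and $\bar x_{i,k}(t)$ be the sample count and sample mean of agent $i$ for arm $k$ at time $t$, that is, after round $t$. The regret of agent $i$ is
$$R_i(T)=\sum_k\Delta_k\,\mathbf E[n_{i,k}(T)-1].$$

## 3 Algorithm and Results

### 3.1 The Algorithm

Let $W=[w_{ij}]$ be a stochastic matrix with $w_{ij}>0$ exactly when $j\in\mathcal N_i$. Starting from $z_{i,k}(0)=\bar x_{i,k}(0)$ and $m_{i,k}(0)=1$, agent $i$ computes
$$z_{i,k}(t+1)=\sum_jw_{ij}z_{j,k}(t)+\bar x_{i,k}(t+1)-\bar x_{i,k}(t),\tag{1}$$
$$m_{i,k}(t+1)=\max\Big\{n_{i,k}(t+1),\ \max_{j\in\mathcal N_i}m_{j,k}(t)\Big\}.\tag{2}$$

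Agent $i$ is *forced* on arm $k$ at time $t$ if $n_{i,k}(t)\le m_{i,k}(t)-M$. If there are such arms, it pulls one of them uniformly at random in round $t+1$. Otherwise it makes a *free* pull of the arm with the largest index
$$z_{i,k}(t)+C_{i,k}(t),\qquad C_{i,k}(t)=\sqrt{F_i(t)/n_{i,k}(t)}.\tag{3}$$
Here $F_i\ge0$ is nondecreasing. Ties are broken by a fixed order of the arms, and $\log0$ is read as $0$.

Two designs are analyzed in [1].

- **Strongly connected graphs:** flocking weights $w_{ij}=1/|\mathcal N_i|$ and $F_i(t)=\frac43\log t$.
- **Undirected graphs:** Metropolis weights, $w_{ij}=1/\max\{|\mathcal N_i|,|\mathcal N_j|\}$ for neighbors $j\neq i$, and $F_i(t)=3\log t/|\mathcal N_i|$.

For these two designs, Theorems 1 and 2 of [1] assert that
$$R_i(T)\le\sum_{k:\Delta_k>0}\Big(\max\Big\{\frac{4F_i(T)}{\Delta_k^2},\,L,\,2(M^2+2Md+d)\Big\}+\frac{2\pi^2}3+M^2+(2d-1)M\Big)\Delta_k.\tag{4}$$
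The constant $L$ is at most polynomial in $N$, $c$ and $1/(1-\rho_2)$. Here $\rho_2$ is the second largest eigenvalue modulus of $W$, and $c$ is such that the entries of $W^t$ are within $c\rho_2^t$ of their limits.

### 3.2 Results

Let $a$ be the stationary distribution of $W$, and define
$$v=\sum_ja_j^2,\qquad\rho(\tau)=\|W^\tau-\mathbf 1a^\top\|_\infty,\qquad H=\sum_{\tau\ge0}\sqrt{\rho(\tau)},$$
where the matrix norm is the largest absolute row sum.

**Theorem 1.** *Fix $\alpha>0$. For all large $M$ there are*

- *a strongly connected graph with $d=3$, $N=O(M^6)$, and flocking weights satisfying $v\le3\alpha/8$ and $H=O(N^2)$, and*
- *an instance with agent-dependent distributions and $\Delta_k\ge M^{-1/4}$ for all $k\ge2$,*

*such that, with $F_i(t)=\alpha\log t$, every agent satisfies*
$$R_i(T)\ge T^{1-o(1)}\quad\text{at}\quad T=\big\lfloor e^{M/(1000\alpha)}\big\rfloor,\qquad M\to\infty.$$

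**Theorem 2.** *Let $M\ge5$. At every agent, let arm 1 be Bernoulli$(1/2)$, let arm 2 always pay $\frac12-\frac1{120}$, and let the other arms pay $0$. Put $\omega=\max_i\sum_jw_{ij}^2$. Suppose that $0\le C_{i,k}(t)\le1/300$ for all $i$, $k$ and $t<T$. Then, with probability at least*
$$1-14N\exp\Big(-\frac{2}{2100^2\,\omega}\Big),$$
*every agent pulls arm 2 in all rounds $7,\dots,T$.*

On the complete graph, $\omega=1/N$. For $N\ge10^8$, the undirected design of [1] therefore has
$$R_i(T)\ge(T-6)/240\qquad\text{for all }T\le e^{N/270000}.$$

**Remark 1.** On the complete graph and on the graph of Theorem 1, $W$ is reversible, $1-\rho_2\ge1/(2N^2)$, and one may take $c=\sqrt N$. The right side of (4) is thus polynomial in $N$ and $M$ at the horizons above, so (4) fails for both designs.

The examples correspond to two gaps in [1]. Its Lemmas 7 and 8 treat the pulling times as deterministic, which misses the bias behind Theorem 2. Those lemmas are also applied to the optimal arm without checking that it has enough samples, and in Theorem 1 it does not.

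**Remark 2.** The proof of Theorem 2 does not use the form of $C_{i,k}$, and it is unaffected by clipping $z_{i,k}$ to $[0,1]$ in the index. By Pinsker's inequality, the KL-UCB index of [2], with fixed tuning constants, exceeds the clipped estimate by $O(\sqrt{\log(t+2)/N})$ on the complete graph. That algorithm therefore also has linear regret until time $e^{\Omega(N)}$.

**Corollary 1.** *Let $\mathbb G$ be complete with $w_{ij}=1/N$, and let $N\ge10^8$, $M\ge5$ and $T\ge30$. Suppose all agents use the same nondecreasing $F$, which may depend on $N$, $M$ and $T$. Then at least one of the following holds.*

1. *On the instance of Theorem 2, $R_i(T)\ge T/1000$.*
2. *For every $\Delta\in[T^{-1/2},1]$, some instance with all nonzero gaps equal to $\Delta$ has $R_i(T)\ge900^{-2}/\Delta-1$.*

*In particular, the worst-case regret is $\Omega(\sqrt T)$, with a constant independent of $N$.*

We next give the matching upper bound.

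**Theorem 3.** *Suppose that $F_i(t)\ge\frac83v\log t$ for all $i$ and $t\ge1$. Let $t_0$ be the first time at which $\min_iF_i(t)\ge5M$, and put*
$$B=(M-1)^2+d+1,\qquad\Lambda=16NH^2+NB(d+M)+B.$$
*Then every agent satisfies*
$$R_i(T)\le\sum_{k:\Delta_k>0}\Big(\frac{4\max_jF_j(T)+192}{\Delta_k}+t_0+\Lambda\Big).$$

Both designs satisfy the hypothesis. Metropolis weights have $v=1/N$. Flocking weights have $v=a^\top Wa\le\sum_ia_i/|\mathcal N_i|\le1/2$, as observed in [1]. The logarithmic term agrees with that of (4) for the first design, and for the second design on regular graphs.

**Remark 3.** For $F_i=\alpha\log t$ we have $t_0=\lceil e^{5M/\alpha}\rceil$. The graph of Theorem 1 satisfies the hypothesis of Theorem 3 and has $\Lambda$ polynomial in $M$. Hence, for every $\alpha>0$, the constant $5$ in this exponent cannot be replaced by any constant below $1/1000$. For fixed $M\ge5$ and $\alpha=3/N$ on the complete graph, Theorems 2 and 3 likewise show that the additive term is $e^{\Theta(N)}$.

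**Corollary 2.** *In either design, replace $F_i(t)$ by $\max\{5M,F_i(t)\}$. The algorithm remains fully decentralized, and the bound of Theorem 3 holds with $t_0=0$.*

**Remark 4.** Fix $M\ge5$. Consider bounds $\kappa\sum_k1/\Delta_k+\mathrm{poly}(N)$ on the complete graph, at a horizon $T\le e^N$ that is superpolynomial in $N$. By Corollaries 1 and 2, the best $\kappa$ over all common choices of $F$ is $\Theta(1)$. The gain over the coefficient $8\log T$ of UCB1 is thus of order $\log T$, whereas (4) promises order $N$.

## 4 Conclusion

With radius $\sqrt{\alpha\log t/n}$ and $\alpha\ge8v/3$, `Dec_UCB` has logarithmic regret, but a bound valid on all graphs needs an additive term $e^{\Theta(M/\alpha)}$. We have not optimized constants, and our examples are far larger than the networks simulated in [1]. We do not know whether the exponent for the Metropolis design is of order $MN$ when both parameters grow. We also do not know whether a floor smaller than order $M$ suffices in Corollary 2.

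## A Pseudocode

**Algorithm 1:** `Dec_UCB` [1], as run by agent $i$

1. Sample each arm once, and set $z_{i,k}(0)=\bar x_{i,k}(0)$ and $m_{i,k}(0)=n_{i,k}(0)=1$.
2. For $t=0,\dots,T-1$:
   - Set $\mathcal A_i=\{k:n_{i,k}(t)\le m_{i,k}(t)-M\}$.
   - If $\mathcal A_i\ne\emptyset$, pull a uniformly random arm of $\mathcal A_i$. Otherwise pull the arm maximizing (3).
   - Receive $z_{j,k}(t)$ and $m_{j,k}(t)$ from each neighbor $j$.
   - Update the counts and sample means, and apply (1) and (2).

## B Analysis and Proofs

Sections B.1 and B.2 contain general lemmas. Theorems 1, 2 and 3 are proved in B.3, B.4 and B.5, respectively.

Dropping the agent index denotes the vector over all agents. With $\delta_k(0)=\bar x_k(0)$ and $\delta_k(t)=\bar x_k(t)-\bar x_k(t-1)$, equation (1) gives
$$z_k(t)=\sum_{\tau=0}^tW^{t-\tau}\delta_k(\tau).\tag{5}$$
Consequently the consensus error $\xi_k(t)=\max_i|z_{i,k}(t)-a^\top\bar x_k(t)|$ satisfies
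$$\xi_k(t)\le\sum_{\tau=0}^t\rho(\tau)\,\|\delta_k(t-\tau)\|_\infty.\tag{6}$$
Note that the $h$-th sample changes a sample mean by at most $1/h$.

### B.1 Adaptively Stopped Sample Means

Let $\hat\mu_{j,k}(h)$ be the mean of the first $h$ samples of arm $k$ at agent $j$, and define
$$U_k^\pm(n)=\sum_ja_j\sup_{h\ge n}\big(\pm(\hat\mu_{j,k}(h)-\mu_k)\big)_+.$$
If every agent has at least $n$ samples of arm $k$, then $\pm(a^\top\bar x_k(t)-\mu_k)\le U_k^\pm(n)$, however the counts were chosen.

**Lemma 1.** *For every $n\ge1$, each of $\sqrt n\,U_k^\pm(n)$ is stochastically dominated by a nonnegative random variable $Z$ with $\mathbf EZ^2\le1/2$ and*
$$\mathbf P\big(Z\ge\sqrt{\pi/8}+x\big)\le e^{-2x^2/v},\qquad x\ge0.$$

**Proof:** Let $S_h=\pm h(\hat\mu_{j,k}(h)-\mu_k)$. By Hoeffding's lemma [13], $\exp(4xS_h-2x^2h)$ is a nonnegative supermartingale. Its maximal inequality gives
$$\mathbf P\Big(\sup_{h\ge n}S_h/h>x\Big)\le e^{-2nx^2}.$$
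A standard Gaussian vector $G_j$ in $\mathbb R^2$ has $\mathbf P(|G_j|/2>x)=e^{-2x^2}$. The suprema are independent across agents, so we may take $Z=\sum_ja_j|G_j|/2$ with independent $G_j$.

Then $\mathbf EZ=\sqrt{\pi/8}$, and $\mathbf EZ^2\le1/2$ by Jensen's inequality. Moreover, $Z$ is a $(\sqrt v/2)$-Lipschitz function of $(G_1,\dots,G_N)$. A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$ [14, Theorem 5.6]. This gives the tail bound. ∎

### B.2 Exploration Consistency and Consensus

Write $g_k(t)=\max_jn_{j,k}(t)$ and $\nu_k(t)=\min_jn_{j,k}(t)$. Counts at negative times are zero.

**Lemma 2** ([1, Lemma 4]). *For all $i$, $k$ and $t$, we have $m_{i,k}(t)=\max_jn_{j,k}(t-d_{j,i})$.*

In particular, $g_k(t-d)\le m_{i,k}(t)\le g_k(t)$. Hence $g_k$ can increase only through a free pull by an agent whose count equals $g_k$. The first part of the next lemma sharpens [1, Lemma 5].

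**Lemma 3.** *We always have $g_k(t)-\nu_k(t)\le B$. Moreover, the expected number of times $t$ with $g_1(t)>2\max\{\nu_1(t),M\}$ is at most $NB(d+M)$.*

**Proof:** It suffices to check the first claim just after $g_k$ increases, say through a free pull by agent $i$ in round $t+1$. If $t<d$, then $g_k(t+1)\le d+1$. Otherwise, since $i$ is not forced,
$$n_{i,l}(t)\ge n_{j,l}(t-d)-(M-1)\qquad\text{for all }j,l.$$
Sum this over $l\ne k$. Each agent's counts add up to $t+M$ at time $t$, so
$$g_k(t)=n_{i,k}(t)\le n_{j,k}(t-d)+d+(M-1)^2.$$
This proves the first claim.

If $g_1>2\max\{\nu_1,M\}$, then $\nu_1<B$ and $g_1\ge\nu_1+M$. Fix $j$ and $n<B$. The times with $n_{j,1}(t)=n$ and $g_1(t)\ge n+M$ form an interval that begins at a stopping time. After the first $d$ of these times, $j$ is forced on arm 1 and pulls it with probability at least $1/M$ in each round. The expected length of the interval is therefore at most $d+M$. Summing over $j$ and $n$ proves the second claim. ∎

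**Lemma 4.** *For every $\varepsilon>0$, there are at most $NH^2/\varepsilon$ times with $\xi_k(t)\ge\varepsilon$.*

**Proof:** For any $x>0$, at most $N/x$ times have $\|\delta_k(t)\|_\infty\ge x$. If $\xi_k(t)\ge\varepsilon$, then by (6) some $\tau$ with $\rho(\tau)>0$ satisfies
$$\|\delta_k(t-\tau)\|_\infty\ge\frac{\varepsilon}{H\sqrt{\rho(\tau)}}.$$
Each $\tau$ accounts for at most $NH\sqrt{\rho(\tau)}/\varepsilon$ times $t$. Summing over $\tau$ proves the lemma. ∎

### B.3 Strongly Connected Graphs

The example has two sides. By a polynomial time, the left side has sampled arm 1 about $M$ times, up to a constant factor, while the hubs of the right side have seen only a few zeros from it. The left side then starts pulling arm 2 in every round. The right hubs fall $M$ samples behind on arm 2, and the consistency rule keeps them from resampling arm 1.

In this subsection $\alpha$ is fixed, $M\to\infty$, and $F(t)=\alpha\log t$. Put
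$$q=\Big\lceil\frac4{3\alpha}\Big\rceil,\quad D=M^6,\quad J=M^{20},\quad\eta=M^{-1/4},$$
$$\ell=\alpha\log M,\quad K=\lceil144\ell\rceil,\quad\gamma=\sqrt{12\ell/M}.$$

**The graph.** Take a complete graph on $2q$ *hubs*, and attach $D$ private *leaves* to each hub. All edges are bidirectional. A hub with its leaves is a *star*. Call $q$ of the stars *left* and the others *right*. For $\alpha=4/3$, the graph is two stars with their centers joined.

With flocking weights, $W$ is reversible and $a_i$ is proportional to $|\mathcal N_i|$. So $v\le\max_ia_i\le1/(2q)\le3\alpha/8$, and the right hubs have total weight $1/6+o(1)$. Every entry of a hub's column in $W^2$ is at least $N^{-2}$. Doeblin's bound then gives
$$\rho(\tau)\le2(1-N^{-2})^{\lfloor\tau/2\rfloor},\tag{7}$$
and hence $H=O(N^2)$.

**The rewards.** Let $\mu_1=\frac12+2\eta$, $\mu_2=\frac12+\eta$, and $\mu_k=\frac12$ for $k\ge3$. We call the arms $k\ge3$ *plain*. All rewards are deterministic, with three exceptions.

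- At a left hub, arm 1 pays either $\lambda=\frac12-3\gamma-4\eta$ or $1$. Its mean is $\mu_1$, so the value $1$ has probability $O(\eta)$.
- At a right hub, arm 1 is Bernoulli$(\mu_1)$.
- At every hub, arm 2 pays $0$ with probability $1/J$, and $r=\mu_2/(1-1/J)$ otherwise.

Let $E$ be the intersection of the following events.

- **(E1)** The first $M$ samples of arm 1 at each left hub equal $\lambda$. The first $2K$ samples of arm 1 at each right hub equal $0$.
- **(E2)** Among the first $J$ samples of arm 2, the zeros are exactly the first $K$ at each left hub and exactly the first $2K$ at each right hub.
- **(E3)** At each hub $j$, we have $\hat\mu_{j,2}(h)\ge\mu_2-\eta/4$ for all $h\ge J$.

Given (E2), condition (E3) holds at a hub if the running frequency of zeros after sample $J$ never exceeds $\eta/8$. By the maximal inequality for reverse martingales, this fails with probability at most $8/(\eta J)$. Therefore
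$$\mathbf P(E)\ge\exp\big(-O(\eta M+\log^2M)\big)=e^{-o(M)}.\tag{8}$$

**Lemma 5.** *Fix an arm $k$, a hub $c$, and a leaf $f$ of $c$. Let $y(t)=(\bar x_{c,k}(t)+2\mu_k)/3$, and define $u(0)=0$ and $u(t+1)=\delta_{c,k}(t+1)-u(t)/2$. For $t\le2M^5$,*
$$z_{c,k}(t)=y(t)+\tfrac23u(t)+O(e_t),\qquad z_{f,k}(t)=y(t)-\tfrac13u(t)+O(e_t),$$
*where $e_t=2^{-t}+(\log M)/M$.*

**Proof:** Only hubs have changing sample means, so (5) gives $\|z_k(t)\|_\infty=O(\log M)$. All leaves of $c$ have the same estimate. Thus
$$z_{f,k}(t+1)=\tfrac12\big(z_{f,k}(t)+z_{c,k}(t)\big),$$
$$z_{c,k}(t+1)=z_{f,k}(t)+\delta_{c,k}(t+1)+O\big((\log M)/D\big).$$
The quantity $z_{c,k}+2z_{f,k}-3y$ starts at zero and changes by $O((\log M)/D)$ per round. The difference $z_{c,k}-z_{f,k}$ obeys the recursion for $u$ up to the same error, and its initial value is damped by the factor $2^{-t}$. Solving for $z_{c,k}$ and $z_{f,k}$ gives the lemma. ∎

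From now on we work on $E$. Every plain arm has estimate exactly $1/2$. So if agent $i$ freely pulls $k\in\{1,2\}$ in round $t+1$, and $z_{i,k}(t)\le\frac12-x$ with $x>0$, then
$$n_{i,k}(t)\le F(t)/x^2.\tag{9}$$

Suppose a hub has seen only zeros from arm $k\in\{1,2\}$. By Lemma 5, we may take $x=\frac16-o(1)$ throughout its star for $\log\log M\le t\le2M^5$. Before time $\log\log M$, all counts are $o(\ell)$. Since $36\cdot3<144$ and $36\cdot5<288$, we obtain the following fact.

> **(Z)** While a hub has seen only zeros from arm $k\in\{1,2\}$, a free pull of $k$ in its star in round $t+1$ gives a count of at most $K$ if $t\le M^3$, and of at most $2K$ if $t\le2M^5$.

Let $s$ be the first round in which a left hub draws sample $K+1$ of arm 2.

**Lemma 6.** *We have $M^3<s\le M^5$, and all arm-2 counts are at most $2K$ before round $s$. For $t\le s+3M$:*

1. *no agent is forced on an arm other than 2;*
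2. *arm-1 counts are at most $2K$ on the right and at most $M/2$ on the left;*
3. *arm-1 counts on the left are at least $M/5$ once $t\ge M^3$;*
4. *every count of a plain arm is $t/(M-2)+O(1)$.*

**Proof:** We first prove item 2 for all $t\le2M^5$, by induction. While it holds, nobody is forced on arm 1, and the hubs' arm-1 sample means are constant by (E1). On the right, (Z) preserves the bound. On the left, $y=(\lambda+2\mu_1)/3=\frac12-\gamma$. After the first $2\log M$ rounds, Lemma 5 and (9) therefore allow a free pull only at counts up to $(5+o(1))\ell/\gamma^2=(\frac5{12}+o(1))M$. This completes the induction.

The same induction with (Z) shows that, before round $\min\{s,2M^5\}$, all arm-2 counts are at most $2K$ and nobody is forced on arm 2. It also shows that $s>M^3$.

Let $t\le\min\{s,M^5\}+3M$. Each agent then has at most $4M$ samples of arms 1 and 2 together. From round 3 on, a free pull of a plain arm selects one of least count. So, as long as nobody has been forced on a plain arm, each agent's plain counts differ by at most 2 and equal $t/(M-2)+O(1)$. These counts are too close to force anyone. By induction, items 1 and 4 hold in this range.

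Every agent freely pulls a plain arm in some round $t+1$ with $M^3/2\le t<M^3$, when its index is $\frac12+o(\gamma)$. For a left agent, comparison with arm 1 gives $\sqrt{F(t)/n_{i,1}(t)}\le(1+o(1))\gamma$. Hence $n_{i,1}(t)\ge(\frac14-o(1))M$, which proves item 3.

Finally, suppose $s>M^5$. A left hub then freely pulls a plain arm in some round $t+1$ with $M^5/2\le t<M^5$. Comparison with arm 2 gives $n_{i,2}(t)\ge(180-o(1))\ell>K$, a contradiction. ∎

By Lemma 6, up to time $s+3M$ no random choice is made and only prescribed samples are drawn. All hubs on one side therefore act identically during this period.

**Lemma 7.** *Every left agent pulls arm 2 in each round $t+1$ with $s+\sqrt M\le t<s+3M$. At time $t=s+3M$, every agent has $z_{i,2}(t)\ge\mu_2-o(\eta)$, and for each right hub $c$ there is a left agent $j$ with*
$$n_{j,2}(t-d_{j,c})\ge n_{c,2}(t)+M.\tag{10}$$

**Proof:** Consider times $s-1\le t\le s+3M$. By Lemmas 5 and 6, at a left agent every arm other than 2 has index at most $\frac12+O(\gamma)=\frac12+o(\eta)$.

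Let $\Theta$ be the largest such index at a left hub at time $s-1$. Counts do not decrease, and $\sqrt F$ changes by $O(M^{-2})$ in this period. So these indices stay below $\Theta+O((\log M)/M)$ at that hub. Since the hub freely pulls arm 2 in round $s$,
$$I:=\tfrac23\mu_2+\sqrt{F(s-1)/K}\ \ge\ \Theta-O((\log M)/M).$$

Suppose the hub has pulled arm 2 in rounds $s,\dots,t$, reaching count $n\ge K+1$. Its sample mean is $r(1-K/n)$, and its last increment is $rK/(n(n-1))$. Each increment is at least half the previous one, so induction gives $0\le u(t)\le rK/(n(n-1))$.

We now use Lemma 5, together with $r\ge\mu_2$ and $\sqrt{K/n}\ge K/n$. Up to an error $O((\log M)/M)$, the index of arm 2 is at least
$$\Big(1-\frac Kn\Big)\mu_2+\frac KnI\ \ge\ \Theta+\frac{\eta}{2(K+1)}-O\Big(\frac{\log M}M\Big).$$
Since $\eta/K$ is of larger order than $(\log M)/M$, the hub pulls arm 2 again.

For $t\ge s+\sqrt M$ we have $y\ge\mu_2-o(\eta)$ and $u=o(\eta)$ in each left star. Every left agent then has $z_{i,2}\ge\mu_2-o(\eta)$ and pulls arm 2.

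Let $t^*$ be the first time at which the right hubs are forced. Until then their arm-2 counts are at most $2K$, by (Z). A left hub has count $K+t-s$ at time $t-1$, so $t^*\le s+M+K$. Up to time $t^*$ we therefore have $g_2\le M+3K+1$, and a forced pull cannot give a count above $3K+2$. Together with (Z), this shows that all arm-2 counts on the right are below $M$ up to time $t^*$.

By Lemma 2, inequality (10) thus holds at $t^*$ for a left agent $j$. Its left side exceeds $M$, so $t^*-d_{j,c}\ge s+\sqrt M$. From then on the left side grows by one per round, and the right side by at most one. Hence (10) persists, and the right hubs pull arm 2 in every round from $t^*+1$ to $s+3M$.

At time $s+3M$ their counts are at least $M$. The bound on $u$ above applies with $2K$ in place of $K$. Lemma 5 now gives $z_{i,2}\ge\mu_2-o(\eta)$ on the right as well. ∎

**Proof of Theorem 1:** We show by induction that, on $E$, in every round from $s+3M+1$ to $T$:

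- all left agents and all right hubs pull arm 2;
- nobody pulls a plain arm;
- all arm-1 counts remain at most $M/2$.

Assume this through round $t$, where $s+3M\le t<T$. Then nobody is forced on an arm other than 2. Inequality (10) still holds, so the right hubs are forced on arm 2. Plain counts are at least $M^2/2$ and $F(t)\le M/1000$, so plain arms have index $\frac12+o(\eta)$. It remains to prove that, for every agent $i$,
$$z_{i,2}(t)\ge\tfrac12+\tfrac\eta2,\qquad z_{i,1}(t)+\sqrt{5F(t)/M}\le\tfrac12+o(\eta).\tag{11}$$
Indeed, by (11) a free agent pulls arm 2, unless its arm-1 count is below $M/5$, in which case it may pull arm 1. No left agent has such a count.

Suppose first that $t<J$. Since time $s+3M$, the increments for arm 2 have been nonnegative by (E2), and those for arm 1 have been zero. Thus $\min_iz_{i,2}$ has not decreased, and $\max_iz_{i,1}$ has stayed below $1/2$. Also $\sqrt{5F(t)/M}\le\sqrt{100\ell/M}=o(\eta)$. This gives (11).

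Now suppose that $t\ge J$. All increments after time $J/2$ are $O(1/J)$, because the hubs have been pulling only arm 2. By (6) and (7), both $\xi_1(t)$ and $\xi_2(t)$ are $O(N^2/J)=o(\eta)$. The first inequality in (11) then follows from (E3). For the second, the right hubs still have arm-1 sample mean $0$, and all other arm-1 sample means are $\frac12+o(1)$. Hence $z_{i,1}(t)=\frac5{12}+o(1)$, while $\sqrt{5F(t)/M}\le\sqrt{1/200}<\frac1{12}$. This completes the induction.

On $E$, no agent pulls arm 1 more than $M/2$ times by time $T$. By (8),
$$R_i(T)\ge\mathbf P(E)\,\eta\,(T-M)=Te^{-o(M)}=T^{1-o(1)}.\qquad∎$$

### B.4 Undirected and Connected Graphs

The argument in this subsection holds for any $W$, although its main use is on the complete graph. Let $Y_1,Y_2,\dots$ be one agent's samples of arm 1. We will show that, with high probability, every agent follows the *reference rule* below, which depends only on its own samples.

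- If $Y_1=1$, pull arm 1 in round 1. Pull it in round 2 if and only if $Y_2=1$.
- If $Y_1=0$, pull arm 1 in round 2. For $2\le t\le5$, pull it in round $t+1$ if and only if $Y_2=\dots=Y_t=1$.
- In all other rounds, pull arm 2.

Let $\theta(0)=Y_1-\frac12$. For $t\ge1$, let $\theta(t)$ be the change in the arm-1 sample mean in round $t$ under this rule. Then $|\theta(t)|\le\frac12$, and $\theta(t)=0$ for $t\ge7$. The bias of the sample mean at time $t$ is $b(t)=\sum_{\tau\le t}\mathbf E\theta(\tau)$.

**Lemma 8.** *Let $t\ge1$. If the reference rule pulls arm 1 in round $t+1$, then $b(t-1)+\theta(t)\ge0$. Otherwise $b(t-1)+\theta(t)\le-1/60$.*

**Proof:** We have $\theta(1)=-\frac12$ on the samples $(1,0)$, and $\theta(1)=0$ otherwise. Next, $\theta(2)=\frac12$ on $(0,1)$, $\theta(2)=-\frac13$ on $(1,1,0)$, and $\theta(2)=0$ otherwise. Thus $\mathbf E\theta(1)=-\frac18$ and $\mathbf E\theta(2)=\frac1{12}$.

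For $3\le t\le6$, the increment is nonzero only if $(Y_1,\dots,Y_{t-1})=(0,1,\dots,1)$. It then equals $\frac1{t(t-1)}$ if $Y_t=1$, and $-\frac{t-2}{t(t-1)}$ if $Y_t=0$. Hence
$$\mathbf E\theta(t)=\frac{3-t}{2^t\,t(t-1)}.$$
This gives the following values.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $b(t-1)$ | $0$ | $-\frac18$ | $-\frac1{24}$ | $-\frac1{24}$ | $-\frac3{64}$ | $-\frac1{20}$ | $-\frac{33}{640}$ |
| $\max\theta(t)$ | $0$ | $\frac12$ | $\frac16$ | $\frac1{12}$ | $\frac1{20}$ | $\frac1{30}$ | $0$ |

For $t\le5$, the rule pulls arm 1 in round $t+1$ exactly when $\theta(t)$ takes its maximum, and the column sums are nonnegative. In the remaining cases with $t\le5$, either $t=1$ and $\theta(1)=-\frac12$, or $\theta(t)\le0$ and $b(t-1)\le-\frac1{24}$. For $t\ge6$, the column sums are at most $-\frac1{60}$. ∎

**Proof of Theorem 2:** Define $\theta_j(\tau)$ from the samples of agent $j$. For fixed $\tau$, these variables are independent and identically distributed over $j$. By Hoeffding's inequality [13] and a union bound, with the stated probability we have
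$$\Big|\sum_jw_{ij}\theta_j(\tau)-\mathbf E\theta(\tau)\Big|\le\frac1{2100}\qquad\text{for all }i\text{ and }0\le\tau\le6.$$
Since $W$ is stochastic, the same bound then holds with any positive power of $W$ in place of $W$. On this event, we prove by induction that all agents follow the reference rule through round $T$.

Round 1 is correct because $z_{i,1}(0)=Y_1$. Suppose the rule has been followed through round $t\ge1$.

We first check the forced pulls. Arm-1 counts lie in $[1,2]$ at time 1 and in $[2,6]$ afterwards. As $M\ge5$, nobody is forced on arm 1. For $t\le5$, arm-2 counts lie in $[1,5]$, so nobody is forced at all. For $t\ge6$, a forced pull can only be of arm 2, which agrees with the rule.

Now consider a free agent $i$. By (5),
$$\big|z_{i,1}(t)-\tfrac12-b(t-1)-\theta_i(t)\big|\le\frac7{2100}=\frac1{300}.$$
The index of arm 2 lies between $\frac12-\frac1{120}$ and $\frac12-\frac1{200}$. The arms $k\ge3$ have index at most $\frac1{300}$. By Lemma 8, the index of arm 1 is at least $\frac12-\frac1{300}$ when the rule pulls it. Otherwise that index is at most $\frac12-\frac1{60}+\frac2{300}=\frac12-\frac1{100}$. In both cases the agent follows the rule in round $t+1$. ∎

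**Proof of Corollary 1:** If $F(\lfloor T/2\rfloor)\le300^{-2}$, then Theorem 2 gives
$$R_i(T)\ge(\lfloor T/2\rfloor-6)/240\ge T/1000.$$

Otherwise, let arm 1 always pay $1$ and let the other arms always pay $1-\Delta$. All agents act identically, so none is ever forced. If arm 1 is pulled in at most $3T/4$ rounds, the regret is at least $\Delta T/4\ge1/(4\Delta)$.

If not, let $t+1\le T$ be the last round in which arm 1 is pulled. Then $t\ge T/2$, $n_{i,1}(t)\ge3T/4$ and $n_{i,2}(t)\le T/3$. Comparing the indices of arms 1 and 2 gives
$$\Delta\ge\sqrt{F(t)}\Big(\frac1{\sqrt{n_{i,2}(t)}}-\frac1{\sqrt{n_{i,1}(t)}}\Big)\ge\frac1{900\sqrt{n_{i,2}(t)}}.$$
Hence $R_i(T)\ge\Delta(n_{i,2}(t)-1)\ge900^{-2}/\Delta-1$. ∎

### B.5 The Upper Bound

**Proof of Theorem 3:** Fix $k$ with $\Delta_k>0$. Put $\varepsilon=\Delta_k/8$ and $F_+=\max_jF_j(T)$. Since $n_{i,k}\le g_k$, it suffices to count the times $t<T$ with $g_k(t+1)>g_k(t)$.

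At such a time, some agent $i$ with $n_{i,k}(t)=g_k(t)$ freely pulls arm $k$. One of the following cases must then occur.

- **Case 1:** $t<t_0$, or $g_1(t)>2\max\{\nu_1(t),M\}$.
- **Case 2:** $\xi_1(t)\ge\varepsilon$ or $\xi_k(t)\ge\varepsilon$.
- **Case 3:** $g_k(t)\le4F_+/\Delta_k^2$.
- **Case 4:** $a^\top\bar x_k(t)-\mu_k\ge\varepsilon$.
- **Case 5:** Case 1 fails, and $\mu_1-a^\top\bar x_1(t)\ge C_{i,1}(t)+\varepsilon$.

Indeed, if none occurs, then
$$z_{i,k}+C_{i,k}<\mu_k+2\varepsilon+\Delta_k/2=\mu_1-2\varepsilon<z_{i,1}+C_{i,1},$$
and agent $i$ would not pull arm $k$.

By Lemma 3, Case 1 contributes at most $t_0+NB(d+M)$ times in expectation. By Lemma 4, Case 2 contributes at most $2NH^2/\varepsilon$. The values of $g_k(t)$ at the counted times are distinct positive integers, so Case 3 contributes at most $4F_+/\Delta_k^2$.

In Case 4, if $g_k(t)=B+n$ with $n\ge1$, then Lemma 3 gives $U_k^+(n)\ge\varepsilon$. By Lemma 1, the expected contribution is at most
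$$B+\sum_{n\ge1}\mathbf P(Z^2\ge\varepsilon^2n)\le B+\frac1{2\varepsilon^2}.$$

In Case 5, let $f=\min_jF_j(t)$, so that $f\ge5M\ge10$, and let $n=\nu_1(t)$. If $n\le M$, then $C_{i,1}(t)\ge\sqrt{f/(2M)}>1$, which is impossible for rewards in $[0,1]$. So $n>M$ and $n_{i,1}(t)\le2n$. Using $f\ge10$, we obtain
$$\sqrt n\,U_1^-(n)\ge\sqrt{f/2}+\varepsilon\sqrt n\ge\sqrt{\pi/8}+\tfrac12\sqrt f+\varepsilon\sqrt n.$$
By Lemma 1 and a union bound over $n$, the probability of Case 5 at time $t$ is at most
$$e^{-f/(2v)}\sum_{n\ge1}e^{-2\varepsilon^2n/v}\le\frac{\max\{1,t\}^{-4/3}}{2\varepsilon^2}.$$
The sum over all $t\ge0$ is at most $5/(2\varepsilon^2)$.

Adding the five contributions gives
$$\mathbf E[g_k(T)-1]\le\frac{4F_++192}{\Delta_k^2}+\frac{16NH^2}{\Delta_k}+t_0+NB(d+M)+B.$$
Multiplying by $\Delta_k\le1$ and summing over $k$ proves the theorem. ∎

Corollary 2 follows because increasing $F_i$ preserves the hypothesis of Theorem 3, and every agent knows $M$.

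## References

[1] J. Zhu, E. Mulle, C. S. Smith, and J. Liu. Decentralized multi-armed bandit can outperform classic upper confidence bound. Early version of arXiv:2111.10933, 2021.

[2] J. Zhu, E. Mulle, C. S. Smith, A. Koppel, and J. Liu. Decentralized upper confidence bound algorithms for homogeneous multi-agent multi-armed bandits. *IEEE Transactions on Automatic Control*, 2025.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[4] P. Landgren, V. Srivastava, and N. E. Leonard. On distributed cooperative decision-making in multiarmed bandits. In *European Control Conference*, 2016.

[5] D. Martínez-Rubio, V. Kanade, and P. Rebeschini. Decentralized cooperative stochastic bandits. In *Advances in Neural Information Processing Systems*, 2019.

[6] Z. Zhu, J. Zhu, J. Liu, and Y. Liu. Federated bandit: A gossiping approach. arXiv:2010.12763, 2020.

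[7] X. Nie, X. Tian, J. Taylor, and J. Zou. Why adaptively collected data have negative bias and how to correct for it. In *International Conference on Artificial Intelligence and Statistics*, 2018.

[8] J. Shin, A. Ramdas, and A. Rinaldo. On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746, 2019.

[9] L. Wang, Y. Chen, and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

[10] Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14:3321–3363, 2013.

[11] The price of local stopping in distributed mean estimation. arXiv:2612.08471, 2026.

[12] J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902, 2009.

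[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[14] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
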